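# Embedding of multidimensional priors along receptive field boundaries in optimal, weakly modulated neural populations

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar stimulus, efficient coding theory predicts that an infomax population resolves each value in proportion to its prior probability. We determine what replaces this rule for $d$ attributes with arbitrary statistical dependencies. We consider $N$ independent Poisson neurons sharing a budget of $R$ spikes. Their tuning functions are unimodal or monotonic, have arbitrary shape, and vary by at most a factor $1+\eta$. The prior is any compactly supported density in $L^q$, $q>1$, and the objective is the exact mutual information.

In the limit of weak modulation ($\eta\to0$, $N\gg\eta^2R\gg1$), we prove that the maximal information is $d\log(\eta^2R)+\Psi+o(1)$, where $\Psi$ is the value of a concave problem for the density of receptive field boundaries. For fixed $\eta$ the formula holds to within $2d\log(1+\eta)$, whatever the prior. The limiting optimal density is unique and is characterized by a *boundary law*: the product of prior and posterior uncertainty, integrated over the boundary of a receptive field, is at most $d$, with asymptotic equality for the fields in use.

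For $d=1$ this is the classical rule. For $d\ge2$ the classical rule fails in this limit. A strongly non-uniform prior can call for a homogeneous population, and priors arbitrarily far apart can have nearly the same optimal resolution.

## 1 Introduction

The efficient coding hypothesis holds that sensory representations are matched to the statistics of the environment [1, 2]. For a scalar stimulus it makes sharp predictions, both for single cells [3] and for populations [4]. Ganguli and Simoncelli [5] optimized a Fisher approximation to the information over warped and rescaled lattices of tuning curves. They found that cell density should be proportional to the prior $p(s)$, and that the discrimination threshold $\delta(s)$ should satisfy

$$p(s)\,\delta(s)=\text{constant}.\tag{1}$$

The population then carries a copy of the prior. This idea has been tested against data [7] and used in models of Bayesian perception [6, 8]. The Fisher approximation can be misleading [9], and the exact information has also been optimized for monotonic neurons with a scalar input [10–12].

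Most neurons respond to several attributes, and the case of dependent attributes was left open in [5]. Existing treatments restrict the population or approximate the objective. Some use as many neurons as attributes [13, 14]. Others compare homogeneous populations with prescribed tuning shapes [17, 18]. Closest to our question, Yerxa et al. [15] extended the warped lattice to several dimensions, and again obtained a cell density proportional to the prior. Huang and Zhang [16] showed that Fisher-type approximations are concave in the distribution of tuning parameters, which permits numerical optimization.

Here we maximize the exact mutual information over all unimodal, or all monotonic, tuning functions of bounded modulation depth, in any dimension. The solution is asymptotically exact for large populations of weakly modulated neurons. At any fixed depth, it gives the maximal information up to a constant independent of the prior. In the limit, Eq. (1) is replaced by

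$$\int_{\text{boundary of a receptive field}}p(s)\,\delta(s,\text{normal direction})=\text{constant}$$

for the fields in use, where $\delta$ is a local posterior uncertainty. In one dimension a boundary consists of one or two points, and Eq. (1) is recovered. In higher dimensions only surface integrals are equalized, and we show that pointwise proportionality can fail by an arbitrarily large amount.

The proof uses known derivative formulas for Gaussian and Poisson channels [19, 20, 22], and a subdivision into cubes modeled on high-resolution quantization [24]. The boundary law is an equivalence theorem in the sense of optimal experimental design [23].

## 2 Encoding model and resource constraints

The stimulus $S\in\mathbb R^d$ has density $p$. Throughout, a *prior* is a compactly supported density that lies in $L^q$ for some $q>1$, and $H(p)$ is its differential entropy. Given $S=s$, the spike counts $\vec r=(r_1,\dots,r_N)$ are independent and Poisson, with means

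$$h_n(s)=g_n\bigl(1+\eta f_n(s)\bigr),\qquad g_n>0,\quad 0\le f_n\le1,\qquad \int p(s)\sum_{n}h_n(s)\,ds\le R.\tag{2}$$

The gains $g_n$ and shapes $f_n$ are free. The noise model and spike budget are those of [5]. The bound $\eta$ on modulation depth is an additional constraint, and it gives every cell a spontaneous rate.

The *receptive fields* of neuron $n$ are the sets $\{f_n>t\}$. We require them to lie in a family $\mathcal K$, and treat two cases together.

- **Unimodal tuning** ($\kappa=2$): $\mathcal K$ consists of all convex sets.
- **Monotonic tuning** ($\kappa=1$): $\mathcal K$ consists of the half-spaces, $\emptyset$ and $\mathbb R^d$. This covers every linear filter followed by a monotonic nonlinearity.

The number $\kappa$ bounds how often a line can cross the boundary of one field.

A *design* is a probability measure $\mu$ on $\mathcal K$. The design of a population is the law of $\{f_n>t\}$, where $n$ is chosen with probability proportional to $g_n$ and $t$ is uniform on $(0,1)$. We write

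$$c_K(s,s')=|1_K(s)-1_K(s')|,\qquad c_\mu=\int c_K\,d\mu(K),\qquad T=\eta^2R .$$

## 3 Objective function

We seek $I^*=\sup I(S;\vec r)$ over all populations satisfying these constraints. This problem is not concave in the tuning functions. We first bracket it by a problem that is concave in the design.

A *kernel* is a function $D(s,s')=|x(s)-x(s')|^2$, where $x$ is a locally bounded measurable map into a separable Hilbert space. Each $c_\mu$ is a kernel. For a compactly supported stimulus distribution $\pi$, let $G(\pi;D)$ be the information about $S\sim\pi$ in an observation $Y$ of $x(S)$ in standard white Gaussian noise. Writing out the likelihood ratio gives

$$G(\pi;D)=-\mathbb E\log\int \exp\Bigl(B(s')-B(S)-\tfrac12D(S,s')\Bigr)\,\pi(ds'),\tag{3}$$

where $B$ is a centered Gaussian field, independent of $S$, whose increments have variance $D$. Thus $G$ depends on $x$ only through $D$. Adding kernels corresponds to combining independent observations.

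We write $S_1=S$, and let $S_2,S_3,S_4$ be independent samples from the posterior given $Y$.

**Lemma 1.** *Let $k=D_1-D_0$ and $k_{ij}=k(S_i,S_j)$. Along $D_t=D_0+tk$, $0\le t\le1$,*

$$\frac{dG}{dt}=\frac14\,\mathbb E\,k_{12},\qquad \frac{d^2G}{dt^2}=-\frac1{32}\,\mathbb E\,(k_{12}-k_{14}-k_{32}+k_{34})^2.\tag{4}$$

*Hence $G$ is concave and nondecreasing in $D$, and*

$$G(\pi;D_1)\le G(\pi;D_0)+\tfrac14\,\mathbb E_{D_0}(D_1-D_0)(S_1,S_2).\tag{5}$$

The concavity is known [20], as is the monotonicity [21].

*Proof.* For finitely many bounded signals $x_i$, observed at signal-to-noise ratios $\lambda_i$, one has [19, 20]

$$\partial_{\lambda_i}G=\tfrac12\,\mathbb E\operatorname{Var}(x_i|Y),\qquad \partial_{\lambda_i}\partial_{\lambda_j}G=-\tfrac12\,\mathbb E\operatorname{Cov}(x_i,x_j|Y)^2 .$$

Write $k=\sum_i a_i(x_i(s)-x_i(s'))^2$ with $a_i=\pm1$. The first formula in (4) follows at once. The four-point combination equals $-2\sum_i a_i(x_i(S_1)-x_i(S_3))(x_i(S_2)-x_i(S_4))$. Its conditional second moment is $16\sum_{i,j}a_ia_j\operatorname{Cov}(x_i,x_j|Y)^2$, which gives the second formula.

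In infinite dimensions, truncate to finitely many coordinates. The informations converge, the kernels converge boundedly, and the posteriors converge in total variation by martingale convergence. The integrated identities therefore pass to the limit. ∎

**Proposition 2.** *A population with design $\mu$ conveys at most $G(\pi;Tc_\mu)$ about a stimulus with any distribution $\pi$. Moreover, with $G^*(T)=\sup_\mu G(p;Tc_\mu)$,*

$$G^*\!\left(\frac{T\,e^{-T/4N}}{(1+\eta)^2}\right)\le I^*\le G^*(T).\tag{6}$$

*Proof.* Let $D=\eta^2\sum_n g_n(f_n(s)-f_n(s'))^2$. Let $I(t,t')$ be the information in Poisson counts with means $th_n$, together with a Gaussian observation with kernel $t'D$. Applying the Poisson derivative formula [22] to each neuron, conditionally on the other observations, gives

$$\partial_tI=\sum_n\mathbb E\,[h_n\log h_n-\hat h_n\log\hat h_n],$$

where $\hat h_n$ is the posterior mean. Similarly, $\partial_{t'}I=\sum_n\mathbb E(h_n-\hat h_n)^2/2g_n$.

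On the range of $h_n$, the second derivative of $h\log h$ lies between $1/((1+\eta)g_n)$ and $1/g_n$. Hence $\partial_{t'}I/(1+\eta)\le\partial_tI\le\partial_{t'}I$. Integrating along the segments from $(1,0)$ to $(0,1)$ and to $(0,1/(1+\eta))$ gives

$$G\bigl(\pi;D/(1+\eta)\bigr)\le I(S;\vec r)\le G(\pi;D).\tag{7}$$

Since $(f(s)-f(s'))^2\le\int_0^1c_{\{f>t\}}(s,s')\,dt$ and $\sum_n g_n\le R$, we have $D\le Tc_\mu$. This proves the upper bounds.

For the lower bound, draw $K_1,\dots,K_N$ independently from any design $\mu$. Take $f_n=1_{K_n}$ and $g_n=R/((1+\eta)N)$. By (7), the information is at least $G(p;\epsilon\sum_n c_{K_n})$, where $\epsilon=T/((1+\eta)^2N)$.

For any kernel $D_0$, let $v_K(t)=\mathbb E\operatorname{Var}(1_K|Y)$ under $D_0+tc_K$. Then $v_K'=-\mathbb E\operatorname{Var}(1_K|Y)^2\ge-v_K/4$. Adding $\epsilon c_K$ to $D_0$ therefore gains at least $\frac12\epsilon e^{-\epsilon/4}v_K(0)$. By (5), the $\mu$-average of this quantity is at least the gain from adding $\epsilon e^{-\epsilon/4}c_\mu$. Replacing the sampled kernels one at a time gives

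$$\mathbb E\,G\Bigl(p;\epsilon\sum_nc_{K_n}\Bigr)\ge G\bigl(p;N\epsilon e^{-\epsilon/4}c_\mu\bigr),$$

and some sample does at least as well as the mean. ∎

## 4 How to optimize?

As $T$ grows, the posterior shrinks to width about $1/T$. At that scale, all that matters is how many field boundaries pass nearby, and at what orientations. We first evaluate the information when this boundary density is constant, and then allow it to vary.

### 4.1 Boundary density for a homogeneous population

Let $\Theta$ be the set of unit vectors up to sign. Let $\nu$ be a finite measure on $\Theta$, with mass $|\nu|$. Spread hyperplanes uniformly through space, with normals weighted by $\nu$. The weight of those separating two points that differ by $u$ is

$$\|u\|_\nu=\int|\theta\cdot u|\,\nu(d\theta).$$

Thus $\|s-s'\|_\nu$ is a kernel. Call $\nu$ *nondegenerate* if $\|\cdot\|_\nu$ is a norm. Let $B_\nu$ be the centered Gaussian field with $B_\nu(0)=0$ and increment variances $\|u-u'\|_\nu$. Define

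$$\Phi(\nu)=-\mathbb E\log\int_{\mathbb R^d}\exp\Bigl(B_\nu(u)-\tfrac12\|u\|_\nu\Bigr)du.\tag{8}$$

For $d=1$, the integrand is the limiting likelihood of change-point estimation [25]. Let $\Phi_L(\nu)+d\log L$ be the value of $G$ for the kernel $\|s-s'\|_\nu$ and the uniform prior on $[0,L]^d$.

**Lemma 3.**

*(a) $\Phi_L\ge\Phi$, and $\Phi_L\to\Phi$ as $L\to\infty$. The function $\Phi$ is concave, nondecreasing in $\|\cdot\|_\nu$, and weakly continuous with values in $[-\infty,\infty)$. It satisfies $\Phi(t\nu)=\Phi(\nu)+d\log t$. It equals $-\infty$ for degenerate $\nu$, and otherwise*

$$\Bigl|\Phi(\nu)+\log\bigl(4^d\,d!\operatorname{vol}\{\|u\|_\nu\le1\}\bigr)\Bigr|\le d\log2.\tag{9}$$

*(b) For nondegenerate $\nu$, the limit over integers $L$*

$$\delta_\nu(\theta)=\lim_{L\to\infty}\tfrac14\,\mathbb E\,|\theta\cdot(S_1-S_2)|$$

*exists. The derivative of $\Phi(\nu+t\nu')$ at $t=0^+$ is $\langle\delta_\nu,\nu'\rangle=\int\delta_\nu\,d\nu'$. Also,*

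$$\langle\delta_\nu,\nu\rangle=d,\qquad \Phi(\nu')\le\Phi(\nu)+\langle\delta_\nu,\nu'\rangle-d.\tag{10}$$

*(c) $\Phi$ is strictly concave on nondegenerate measures.*

The proof is in Appendix A. We call $e^{\Phi(\nu)}$ the *resolution*. By (a), the kernel $T\|\cdot\|_\nu$ distinguishes about $T^de^{\Phi(\nu)}$ stimuli per unit volume. We call $\delta_\nu(\theta)$ the *uncertainty* in direction $\theta$. It measures the distance between the stimulus and a posterior sample, in units of $1/T$.

### 4.2 Boundary density for a heterogeneous population

For $K\in\mathcal K$ with nonempty interior, let $V_K$ be the measure on $\mathbb R^d\times\Theta$ that records position and normal direction under surface measure on $\partial K$. For other $K$, let $V_K=0$. A design has boundary measure $V_\mu=\int V_K\,d\mu$.

Let $\mathcal V$ be the closed convex hull of the $V_K$ in the vague topology. It contains every $V_\mu$. It is compact, because the part of a convex surface inside a ball has no more area than the bounding sphere.

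Write the part of $V\in\mathcal V$ that is absolutely continuous in $s$ as $\nu_s(d\theta)\,ds$, and call $\nu$ the *density* of $V$. Define

$$F_p(V)=H(p)+\int p(s)\,\Phi(\nu_s)\,ds,\qquad \Psi(p)=\sup_{V\in\mathcal V}F_p(V).\tag{11}$$

The density cannot be chosen freely point by point. A boundary placed for the benefit of one stimulus also passes through distant ones. When $F_p(V)>-\infty$, the value of a whole boundary is

$$W_\nu(K)=\int p(s)\,\delta_{\nu_s}(\theta)\,dV_K(s,\theta),\tag{12}$$

with the integrand set to zero where $p=0$. Although $p$ and $\nu$ are defined only almost everywhere, $W_\nu(K+x)$ is well defined for almost every translation $x$.

### 4.3 Solution for a heterogeneous population

**Theorem 1 (maximal information).** *For any prior $p$, any $d$, and either tuning family, the supremum in (11) is finite and attained. If $T=\eta^2R\to\infty$ with $\eta$ and $T/N$ bounded, then*

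$$-2d\log(1+\eta)-\frac{dT}{4N}-o(1)\ \le\ I^*-d\log T-\Psi(p)\ \le\ o(1).$$

*In particular, $I^*=d\log T+\Psi(p)+o(1)$ in the* weak-modulation limit *$T\to\infty$, $\eta\to0$, $T/N\to0$.*

Fix a smooth, compactly supported probability density $\varphi$, and put $\varphi_\sigma=\sigma^{-d}\varphi(\cdot/\sigma)$.

**Theorem 2 (boundary law).**

*(a) All maximizers of $F_p$ have the same density $\nu^*$ almost everywhere on $\{p>0\}$. We write $\rho_p(s)=e^{\Phi(\nu^*_s)}$ for the optimal resolution.*

*(b) A measure $V\in\mathcal V$ with density $\nu$ and $F_p(V)>-\infty$ is a maximizer if and only if*

$$W_\nu(K+x)\le d\qquad\text{for every }K\in\mathcal K\text{ and almost every }x.\tag{13}$$

*(c) In the weak-modulation limit, take any sequence of populations with information $I^*-o(1)$, and let $\mu_j$ be their designs. Every limit point of $V_{\mu_j}$ is a maximizer. The fields in use attain equality in (13), in the sense that for every $\epsilon>0$,*

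$$\lim_{\sigma\to0}\ \liminf_{j\to\infty}\ \mu_j\Bigl\{K:\int\varphi_\sigma(x)\,W_{\nu^*}(K+x)\,dx>d-\epsilon\Bigr\}=1.\tag{14}$$

*For every set $A$ of positive probability, with $p_A$ the prior conditioned on $A$,*

$$I(S;\vec r\mid S\in A)=\int p_A\log\frac{T^d\rho_p}{p_A}+o(1).\tag{15}$$

The proofs are in Appendices B and C. Equation (15) shows that $\rho_p$ describes the regional accuracy of every asymptotically optimal population. Table 1 summarizes the consequences derived next.

| | One attribute | Several attributes |
|---|---|---|
| Quantity equalized | $p\,\delta$ | $\int_{\partial K}p\,\delta$ |
| Resolution $\rho_p$ | proportional to $p$ | can be arbitrarily far from proportional |
| Information offset $\Psi(p)$ | independent of $p$ | unbounded below |
| Loss under prior $p'$ from using the optimum for $p$ | $\mathrm{KL}(p'\Vert p)$ | can be near zero with $\mathrm{KL}(p'\Vert p)$ arbitrarily large |

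**Table 1.** Optimal populations in the weak-modulation limit.

## 5 Consequences

Throughout this section, optimality refers to the weak-modulation limit.

### 5.1 A single attribute

For $d=1$, $\nu_s$ is a number and (10) gives $\delta_\nu=1/\nu$. The density $\nu=\kappa p$ is attainable, using half-lines or a limit of short intervals, and it satisfies (13). Hence

$$\nu^*=\kappa p,\qquad p\,\delta=1/\kappa,\qquad \rho_p\propto p,\qquad \Psi(p)=\log\kappa+\phi_1,$$

where $\phi_1$ is the value of (8) for $d=1$ and $\nu=1$. These are the infomax proportionalities of [5], with the gain-weighted density of tuning curve flanks in the role of cell density.

### 5.2 A non-uniform prior with a homogeneous optimum

**Corollary 4.** *For monotonic tuning and the prior $p(s)=1/(2\pi\sqrt{1-|s|^2})$ on the unit disk in $\mathbb R^2$, the optimal density, resolution and uncertainty are constant on the disk. The same density is not optimal for the uniform prior on the disk.*

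*Proof.* The prior lies in $L^q$ for $q<2$. Use half-planes $\{\theta\cdot s>t\}$, with $\theta$ uniform and $t$ uniform on $[-1,1]$. On the disk, $\nu_s$ is isotropic with mass $1/2$, so $\delta=4$ by (10). Every chord has $\int p=1/2$, which is Archimedes' theorem on zones of a sphere. Thus $W_\nu=2$ for every line crossing the disk, and (13) holds.

For the uniform prior, lines close to a diameter give $W_\nu$ close to $8/\pi>2$. ∎

### 5.3 Independent attributes

It is natural to give each independent attribute its own population. This turns out to be suboptimal.

**Corollary 5.** *Let $d\ge2$ and $p=\prod_ip_i(s_i)$, with each $p_i$ continuous and positive on a compact interval. For either tuning family, populations in which each neuron depends on a single attribute fall short of $I^*$ by at least a positive constant in the limit.*

*Proof.* A limiting boundary measure of such populations has a density with atoms $\nu_i(s_i)$ at the axes $e_i$, where $\sum_i\int\nu_i\le\kappa$. The integral in (8) factorizes, so

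$$F_p=\sum_i\Bigl(\phi_1+\int p_i\log\frac{\nu_i}{p_i}\Bigr).$$

This is largest at the attainable density $\nu_i=\kappa p_i/d$. By the upper bound (B5) and Theorem 1, it suffices to show that this density violates (13).

Let $\delta_0$ be the uncertainty for unit atoms at the axes, extended to a seminorm on $\mathbb R^d$. It is invariant under sign changes of the coordinates, and $\delta_0(e_i)=1$ by (10). In that model the coordinates $U_i$ of $S_1-S_2$ are independent, symmetric and identically distributed. Therefore

$$\mathbb E|U_1+U_2|=\mathbb E\max(|U_1|,|U_2|)=\mathbb E|U_1|+\tfrac12\,\mathbb E\bigl||U_1|-|U_2|\bigr|.$$

By (A2), the last term stays bounded away from zero as $L\to\infty$. Hence $\delta_0(e_1+e_2)>1$.

Rescaling the coordinates in (8) and differentiating gives $\delta_{\nu_s}(\theta)=\delta_0\bigl((\theta_i/\nu_i(s_i))_i\bigr)$. Take the hyperplane that contains a diagonal of the rectangle supporting $p_1p_2$ and is parallel to the remaining axes. By the triangle inequality, the integral of $p\,\delta$ over it is

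$$\frac d\kappa\int_{\text{diagonal}}\delta_0\bigl(p_2\,|ds_2|\,e_1+p_1\,|ds_1|\,e_2\bigr)\ \ge\ \frac d\kappa\,\delta_0(e_1+e_2)\ >\ \frac d\kappa .$$

The strict inequality persists under small translations. A half-space, or a thin slab when $\kappa=2$, therefore violates (13). ∎

### 5.4 Structure in the prior that the optimum ignores

**Theorem 3.** *Let $d\ge2$, and take either tuning family. For every prior $p$ and all $\epsilon,M>0$, there is a prior $p'$, equal to $p$ times a smooth positive function, such that:*

*(a) $\mathrm{KL}(p'\Vert p)>M$ and $\Psi(p')<\Psi(p)-M$;*

*(b) every maximizer $V$ of $F_p$ has $F_{p'}(V)>\Psi(p')-\epsilon$, and $\int p'\,|\log(\rho_{p'}/\rho_p)|<\epsilon$;*

*(c) $\int p'\,\bigl|\log\bigl(\rho_{p'}/(c\,p')\bigr)\bigr|>M$ for every constant $c>0$.*

The proof, in Appendix D, multiplies $p$ by a pattern that no convex surface can follow. Since the gap in Theorem 1 does not depend on the prior, the unbounded loss of information in (a) occurs at every fixed modulation depth.

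## 6 Discussion

We have found the infomax allocation for a multidimensional prior in the weak-modulation limit, without a parametric family of tuning curves or a Fisher approximation. The optimal population equalizes the uncertainty that each receptive field boundary resolves. With one attribute, this forces the population to copy the prior. With several it does not, so a decoder that reads the prior from local density can be badly mistaken. For comparison with data, the law suggests integrating prior times uncertainty along measured receptive field contours.

The analysis has several restrictions. It assumes independent noise and a spontaneous rate, so it does not cover the zero-baseline tuning curves allowed in [5]. At fixed $\eta$ it determines the information only up to the gap in Theorem 1. Closing that gap would need another method, because the concavity in Lemma 1 can fail for Poisson observations [28].

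Our limit determines the product of gain and density, but not the two separately. It identifies only the absolutely continuous part of the boundary measure. We know no closed form for $\Phi$ in general, although (9) gives it to within one bit per attribute. Finally, we have treated infomax only, and not the discrimax objective of [5].

## Appendix A: Proof of Lemma 3

**(a)** Put $\Lambda(u)=B_\nu(u)-\frac12\|u\|_\nu$. By (3) and stationarity of increments,

$$\Phi_L(\nu)=-L^{-d}\int_{[0,L]^d}\mathbb E\log\int_{[0,L]^d-s}e^{\Lambda(u)}\,du\ ds.\tag{A1}$$

Hence $\Phi_L\ge\Phi$. For $L\ge2$ the inner domain contains a unit cube with a vertex at $0$, so Jensen's inequality bounds the expected logarithm below by a constant. For a fraction of points $s$ tending to one, the domain contains any given ball. Monotone convergence then gives $\Phi_L\to\Phi$.

Concavity and monotonicity now follow from Lemma 1. The scaling follows by changing variables in (8).

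The Haussler–Opper bound [26] states, for the Gaussian channel, that

$$G(\pi;D)\ge-\int\pi(ds)\log\int e^{-D(s,s')/8}\,\pi(ds').$$

It gives $\Phi\ge-\log\int e^{-\|u\|_\nu/8}du$. Jensen's inequality with weight $e^{-\|u\|_\nu/2}$, on increasing balls, gives $\Phi\le-\log\int e^{-\|u\|_\nu/2}du$. Since $\int e^{-\|u\|}du=d!\operatorname{vol}\{\|u\|\le1\}$, we obtain (9).

The upper bound also shows that $\Phi$ equals, and tends to, $-\infty$ at degenerate measures. Continuity elsewhere follows from monotonicity and scaling, because weak convergence of measures gives uniform convergence of their norms on the unit sphere.

**(b)** Divide $[0,L]^d$ into unit cubes, and take two of them, $A$ and $A'$, with centers $a$ and $a'$. The hyperplanes separating them have weight $w\ge\|a-a'\|_\nu-\sqrt d\,|\nu|$.

Sum the noisy indicators of these hyperplanes, oriented toward $A'$. The result is Gaussian with variance $w$. Its mean is constant on $A$ and on $A'$, and the two values differ by $w$. A threshold test therefore has both error probabilities at most $e^{-w/8}$. Since $(S_1,Y)$ and $(S_2,Y)$ have the same law,

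$$\mathbb P(S_1\in A,\ S_2\in A')\le2L^{-d}e^{-w/8}.$$

Summing over pairs shows that $\mathbb E|S_1-S_2|^2$ is bounded, uniformly in $L$ and over compact sets of nondegenerate $\nu$. By (4), for $0\le t\le1$,

$$\Bigl|\Phi_L(\nu+t\nu')-\Phi_L(\nu)-\tfrac t4\,\mathbb E\|S_1-S_2\|_{\nu'}\Bigr|\le Ct^2,$$

with $C$ independent of $L$. Letting $L\to\infty$ and then $t\to0$ proves the existence of $\delta_\nu$ and the derivative formula. Scaling and concavity then give (10).

**(c)** Let $L\ge4$. Suppose $S_1=s$ is at distance at least $1$ from the boundary, an event of probability at least $2^{-d}$. Given the noise, each $S_i-s$ with $i\ge2$ then has density at least $e^{\Lambda}/\int_{\mathbb R^d}e^\Lambda$ on the unit ball. By Jensen's inequality, the joint density of $(S_i-S_1)_{i=2,3,4}$ at points with $|u_i|\le1$ is at least

$$2^{-d}\exp\Bigl(3\Phi(\nu)-\tfrac12\sum_{i=2}^4\|u_i\|_\nu\Bigr).\tag{A2}$$

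Distinct measures $\nu_0,\nu_1$ have distinct norms [27, §3.5]. So $k=\|\cdot\|_{\nu_1}-\|\cdot\|_{\nu_0}$ is nonzero at some $u$ with $|u|<1$. The four-point combination in (4) is continuous, and equals $-2k(u)$ at $(u_2,u_3,u_4)=(0,u,u)$. By (A2), the second derivative of $\Phi_L$ along the segment from $\nu_0$ to $\nu_1$ is at most a negative constant independent of $L$. Strict concavity therefore survives the limit. ∎

## Appendix B: Proof of Theorem 1

Fix a ball $\Omega$ containing every unit lattice cube that meets the support of $p$. Let $\iota$ be the isotropic measure with $\|u\|_\iota=|u|$. We regularize with a parameter $\tau\in(0,1]$, using the kernels

$$D=T\bigl(c_\mu+\tau|s-s'|\bigr),\qquad T\ge1.\tag{B1}$$

Let $F^\tau(V)$ be $F_p(V)$ with $\nu_s+\tau\iota$ in place of $\nu_s$.

For dyadic cubes $Q$ of side $\ell\le1$, let $p^\ell$ equal the average $p_Q$ of $p$ on each $Q$. As $\ell\to0$, we have $p^\ell\to p$ in $L^q$ and $H(p^\ell)\to H(p)$. For $V\in\mathcal V$, put

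$$\nu_Q=V(\bar Q\times\cdot)/|Q|+\tau\iota .$$

Lemma 3 gives $d\log\tau\le\Phi(\nu+\tau\iota)-\Phi(\iota)\le d\log(|\nu|+\tau)$. Hence $\Phi(\nu_s+\tau\iota)$ and $\Phi(\nu_{Q(s)})$ have bounded moments of every order on $\Omega$, uniformly in $V$ and $\ell$. In particular, $F_p$ is bounded above. Hölder's inequality, the differentiation theorem for measures and monotone convergence give

$$\lim_{\ell\to0}\int p\,\Phi(\nu_{Q(s)})=\int p\,\Phi(\nu_s+\tau\iota),\qquad \lim_{\tau\to0}F^\tau(V)=F_p(V).\tag{B2}$$

We also need a crossing inequality. Suppose the segment $[x+v,x+v']$ lies in a closed set $E$ for every $x\in X$. Counting boundary crossings on lines parallel to $v-v'$ gives

$$\int_Xc_\mu(x+v,x+v')\,dx\le\int_{E\times\Theta}|\theta\cdot(v-v')|\,dV_\mu.\tag{B3}$$

### B.1 Changing the prior

For a function $m\ge0$ on $\Omega$ with mass $|m|\le1$, put $J(m)=|m|\,[G(m/|m|;D)-d\log T]$. If $m=\sum_km_k$, then conditioning on the mixture label gives

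$$0\le J(m)-\sum_kJ(m_k)\le\sum_k|m_k|\log\frac{|m|}{|m_k|}.\tag{B4}$$

**Lemma 6.** *Fix $\tau$. Uniformly over the kernels (B1), and over $m$ bounded in $L^q$, we have $J(m)\to0$ as $|m|\to0$. Also, $J(p^\ell)-J(p)\to0$ as $\ell\to0$, uniformly over these kernels.*

*Proof.* Let $\pi$ be a density on $\Omega$ bounded by $b\ge1$. The Haussler–Opper bound gives $G(\pi;D)\ge d\log T-\log b-C$.

For an upper bound, let $U=S+Z/(Tb)$, with $Z$ independent and uniform on the unit ball. Then $I(S;U)\le d\log(Tb)+C$. By (B3), $I(S;Y|U)\le\frac12\mathbb ED(S,U)\le C$. Hence $|G(\pi;D)-d\log T|\le C+d\log b$.

Now split $m$ into its parts $m_k$ on $\{m\le1\}$ for $k=0$, and on $\{2^{k-1}<m\le2^k\}$ for $k\ge1$. Their masses satisfy $w_k\le\min(|m|,C2^{-(q-1)k})$. By (B4),

$$|J(m)|\le C\sum_kw_k\bigl(1+k+\log(1/w_k)\bigr),$$

which tends to zero with $|m|$ by dominated convergence. Finally, $p$ and $p^\ell$ each equal $\min(p,p^\ell)$ plus a remainder of vanishing mass. Apply (B4) to both. ∎

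### B.2 Upper bound

We show that if $T_j\to\infty$ and $V_{\mu_j}\to V$, then for every prior $p$,

$$\limsup_j\ \bigl[G(p;T_jc_{\mu_j})-d\log T_j\bigr]\le F_p(V).\tag{B5}$$

Fix $\tau$, $\ell$ and $L$. Write $T=T_j$, and enlarge the kernel to (B1). Lay down a grid of spacing $L/T$ with a uniformly random offset. Split $p^\ell$ into its parts on the grid cubes $Q'$ that lie inside some $Q$, and a remainder of mass $O(1/T)$. Let $\pi_{Q'}$ be uniform on $Q'$. By (B4) and Lemma 6,

$$J(p^\ell)\le\sum_Q\sum_{Q'\subset Q}p_Q|Q'|\,\bigl[G(\pi_{Q'};D)-d\log L-\log p_Q\bigr]+o(1).$$

Rescale $Q'=x+[0,L/T]^d$ to $[0,L]^d$, and apply (5) at the homogeneous kernel $\|\cdot\|_{\nu_Q}$:

$$G(\pi_{Q'};D)-d\log L\le\Phi_L(\nu_Q)+\tfrac14\,\mathbb E\Bigl[D\bigl(x+\tfrac{S_1}T,\,x+\tfrac{S_2}T\bigr)-\|S_1-S_2\|_{\nu_Q}\Bigr].$$

The expectation is taken in the homogeneous model, so the law of $(S_1,S_2)$ depends on neither $x$ nor $j$.

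Averaging over the offset turns $\sum_{Q'}|Q'|$ into an integral over $X_Q=\{x:x+[0,L/T]^d\subset Q\}$, whose volume tends to $|Q|$. By (B3) and vague convergence,

$$\limsup_j\int_{X_Q}\mathbb E\,D\bigl(x+\tfrac{S_1}T,\,x+\tfrac{S_2}T\bigr)\,dx\le|Q|\;\mathbb E\|S_1-S_2\|_{\nu_Q}.$$

The correction term is therefore asymptotically nonpositive, and

$$\limsup_jJ(p^\ell)\le H(p^\ell)+\int p\,\Phi_L(\nu_{Q(s)})\,ds .$$

Let $L\to\infty$, then $\ell\to0$, then $\tau\to0$. Lemmas 3 and 6 and Eq. (B2) give (B5).

### B.3 Lower bound

Call a design *smooth* if it is the law of $K+X$, where $K$ takes finitely many values and $X$ is independent with density $\varphi_\sigma$. Its density $\nu^\mu_s$ is continuous in $s$.

Let $V\in\mathcal V$ have density $\nu$. Let $\Gamma(s,\cdot)$ be weakly continuous and uniformly bounded below. Then

$$\int p\,\Gamma(s,\nu_s)\,ds\le\sup_{\mu\text{ smooth}}\int p\,\Gamma(s,\nu^\mu_s)\,ds.\tag{B6}$$

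Indeed, $V$ is a vague limit of finite mixtures, so the density of $V*\varphi_\sigma$ is a pointwise limit of densities of smooth designs. As $\sigma\to0$, it tends to $\nu_s$ almost everywhere. Two applications of Fatou's lemma give (B6).

For a smooth design, uniformly in $s\in\Omega$ and $|u|=1$,

$$c_\mu(s,s+tu)=t\,\|u\|_{\nu_s^\mu}+O(t^2).\tag{B7}$$

It suffices to check this for one set $K$ with nonempty interior. We may take $K$ bounded, by intersecting it with a large ball. The left side is then $\int\varphi_\sigma(s-y)\,|1_K(y+tu)-1_K(y)|\,dy$.

On a line parallel to $u$ that meets $K$ in a chord of length at least $t$, the indicators differ on two intervals of length $t$, one at each endpoint. These lines give the main term. Lines with shorter chords miss a copy of $K$ shrunk by a factor $1-Ct$ about an interior point. They have measure $O(t)$, which proves (B7).

Now fix a smooth design and $\tau,\epsilon>0$, and use the kernel (B1). For small $\ell$, (B7) gives $D\ge(1-\epsilon)T\|s-s'\|_{\nu'_Q}$ on each $Q$, where $\nu'_Q$ is the value of $\nu^\mu+\tau\iota$ at the center. Lemmas 1 and 3(a) give

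$$G(\pi_Q;D)\ge d\log\bigl((1-\epsilon)T\ell\bigr)+\Phi(\nu'_Q).$$

Under $p^\ell$, the observation also identifies the cube $Q(S)$. To see this, note that (4) and concavity give $\frac\tau4\mathbb E|S_1-S_2|\le\partial_TG\le G/T$. This tends to zero, since $G\le d\log T+C$. So $Q(S_2)=Q(S_1)$ with probability tending to one, and Fano's inequality gives $H(Q(S)\,|\,Y)\to0$. By the chain rule,

$$\liminf_{T\to\infty}J(p^\ell)\ge H(p^\ell)+\int p\,\Phi(\nu'_{Q(s)})\,ds+d\log(1-\epsilon).$$

Letting $\ell\to0$ and $\epsilon\to0$, with Lemma 6, gives $\liminf_TJ(p)\ge F^\tau(V_\mu)$.

The regularizing term can itself be realized by neurons. On $\Omega$ we have $|s-s'|=\gamma c_{\mu_0}$, where $\gamma$ is a constant and $\mu_0$ is the uniform design on half-spaces whose boundary meets $\Omega$. Thus $c_\mu+\tau|s-s'|=(1+\gamma\tau)c_{\mu'}$ for a design $\mu'$. With (B6), for every $V\in\mathcal V$,

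$$\liminf_{T\to\infty}\bigl[G^*(T)-d\log T\bigr]\ge F_p(V)-d\log(1+\gamma\tau).$$

Letting $\tau\to0$ shows that the limit inferior is at least $\Psi(p)\ge F_p(V_{\mu_0})>-\infty$.

Finally, choose $T_j\to\infty$ and $\mu_j$ so that $G(p;T_jc_{\mu_j})-d\log T_j$ tends to the limit superior of $G^*(T)-d\log T$. Pass to a subsequence with $V_{\mu_j}\to V$. By (B5), that limit superior is at most $F_p(V)\le\Psi(p)$. So $V$ is a maximizer, and $G^*(T)-d\log T\to\Psi(p)$. Proposition 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

**(a)** The set $\mathcal V$ is convex, and the density depends linearly on $V$. A maximizer has nondegenerate density almost everywhere on $\{p>0\}$. Apply Lemma 3(c) to the midpoint of two maximizers.

**(b)** Let $V$ be a maximizer. Let $\nu'$ be the density of $V_K*\psi\in\mathcal V$, where $\psi$ is any smooth, compactly supported probability density. For $0<t\le1/2$, the quotient

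$$\bigl[\Phi((1-t)\nu_s+t\nu'_s)-\Phi(\nu_s)\bigr]/t$$

is at least $-2d$, by monotonicity and scaling. It tends to $\langle\delta_{\nu_s},\nu'_s\rangle-d$ as $t\to0$, and its $p$-integral is nonpositive. Fatou's lemma gives

$$\int\psi(x)\,W_\nu(K+x)\,dx=\int p\,\langle\delta_{\nu_s},\nu'_s\rangle\,ds\le d .$$

Since $\psi$ is arbitrary, (13) follows.

Conversely, (13) gives $\int p\,\langle\delta_{\nu_s},\nu'_s\rangle\le d$ for the density $\nu'$ of any smooth design. By (B6), this extends to every $V'\in\mathcal V$. Then (10) gives $F_p(V')\le F_p(V)$.

**(c)** Proposition 2, Theorem 1 and (B5) show that every limit point $V$ is a maximizer. In particular, $V$ dominates the measure with density $\nu^*1_{\{p>0\}}$.

Let $W_\sigma(K)$ be the average appearing in (14). Fatou's lemma, along convergent subsequences, gives

$$\liminf_j\int W_\sigma\,d\mu_j\ge\int p\,\bigl\langle\delta_{\nu^*_s},\,\bigl((\nu^*1_{\{p>0\}})*\varphi_\sigma\bigr)_s\bigr\rangle\,ds .$$

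As $\sigma\to0$, the limit inferior of the right side is at least $d$, by Fatou's lemma and (10). Since $W_\sigma\le d$ by (b), Markov's inequality gives (14).

For (15), let $\alpha=\mathbb P(S\in A)$. The case $\alpha=1$ is Theorem 1. Otherwise, with $H_2$ the binary entropy,

$$I(S;\vec r)\le H_2(\alpha)+\alpha\,I(S;\vec r\mid S\in A)+(1-\alpha)\,I(S;\vec r\mid S\notin A).$$

Along a subsequence with limit $V$, Proposition 2 and (B5) bound the two conditional informations by $d\log T+F_{p_A}(V)+o(1)$ and $d\log T+F_{p_{A^c}}(V)+o(1)$. But

$$H_2(\alpha)+\alpha F_{p_A}(V)+(1-\alpha)F_{p_{A^c}}(V)=F_p(V)=\Psi(p),$$

so both bounds must be asymptotically attained. By (a), their values do not depend on the subsequence. ∎

## Appendix D: Proof of Theorem 3

**The pattern.** Fix $a\in(0,1)$ and an integer $m$. Since $d\ge2$, generic vectors $k_1,\dots,k_m\in\mathbb R^d$ have two properties. No nontrivial integer combination of them vanishes. And the vectors $k_\beta=\sum_i\beta_ik_i$, for nonzero $\beta\in\{-1,0,1\}^m$, are parallel only when their indices agree up to sign. Form the Riesz product

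$$\chi(s)=\prod_{i=1}^m\bigl(1+a\cos(k_i\cdot s)\bigr)=1+\sum_{\beta\ne0}(a/2)^{\sum_i|\beta_i|}\,e^{\mathrm ik_\beta\cdot s}.$$

Put $\chi_j(s)=\chi(js)$ and $p_j=p\chi_j/\int p\chi_j$.

Let $X=\prod_i(1+a\cos\omega_i)$, with independent uniform phases $\omega_i$. The Riemann–Lebesgue lemma and polynomial approximation give

$$\int w\,\psi(\chi_j)\ \to\ \mathbb E\psi(X)\int w\qquad\text{for }w\in L^1\text{ and continuous }\psi.\tag{D1}$$

Hence $\int p\chi_j\to1$, $\mathrm{KL}(p_j\Vert p)\to mb_a$ and $H(p_j)\to H(p)-mb_a$, where $b_a=\mathbb E[(1+a\cos\omega_1)\log(1+a\cos\omega_1)]>0$.

**Convex surfaces average the pattern out.** Let $k\ne0$, and let $w(s,\theta)$ be smooth, compactly supported, and zero for $\theta$ near the direction of $k$. We claim that

$$\sup_{V\in\mathcal V}\Bigl|\int w\,e^{\mathrm ijk\cdot s}\,dV\Bigr|\le C/j.\tag{D2}$$

By linearity and the weak continuity of $V_K$ on convex bodies with interior [27, §4.2], it suffices to take $V=V_K$ for a smooth convex body inside a fixed ball. Let $k'$ be the tangential component of $k$. The divergence theorem on $\partial K$ bounds the integral by

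$$j^{-1}\int_{\partial K}\bigl|\operatorname{div}_{\partial K}\bigl(w\,k'/|k'|^2\bigr)\bigr|.$$

The integrand is at most a constant times one plus the mean curvature. Surface area and total mean curvature are bounded by those of the ball. This proves (D2).

Choose cutoffs in $\theta$ with disjoint supports, each equal to one near the direction of one pair $\pm k_\beta$. By (D2), each Fourier term of $\chi_j$ is negligible outside its own cutoff. Inside a cutoff, the two surviving coefficients sum to at most $a$. So for smooth, compactly supported $w\ge0$, uniformly on $\mathcal V$,

$$\int w\,\chi_j\,dV\le(1+a)\int w\,dV+O(1/j).\tag{D3}$$

**The optimum gains almost nothing.** Let $V_j$, with density $\nu^j$, maximize $F_{p_j}$. Take any subsequence along which $V_j\to V$, and fix $\tau$ and $\ell$. The moment bounds preceding (B2), and Jensen's inequality on each cube, give

$$\int p\chi_j\,\Phi(\nu^j_s)\le\sum_Qp_Q\Bigl(\int_Q\chi_j\Bigr)\,\Phi\!\left(\frac{\int_Q\chi_j\nu^j_s\,ds}{\int_Q\chi_j}+\tau\iota\right)+C\|p-p^\ell\|_q,$$

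with $C$ independent of $j$ and $\ell$. Apply (D3) to smooth functions approximating $1_{\bar Q}(s)|\theta\cdot u|$ from above. Every limit point of the argument of $\Phi$ then has norm at most $(1+a)\|\cdot\|_{\nu_Q}$. Let $j\to\infty$, then $\ell\to0$, then $\tau\to0$. By (B2) and the optimality of $\rho_p$,

$$\limsup_j\int p_j\log\rho_{p_j}\le\int p\log\rho_p+d\log(1+a).\tag{D4}$$

On the other hand, (D1) gives $\int p_j\log\rho_p\to\int p\log\rho_p$. So every maximizer for $p$ is within $d\log(1+a)+o(1)$ of optimal for $p_j$. Moreover,

$$\limsup_j\Psi(p_j)\le\Psi(p)-mb_a+d\log(1+a).$$

**The resolution barely changes.** The function $e^{\Phi/d}$ is quasi-concave and homogeneous of degree one, hence concave. Put $y_j=\log(\rho_{p_j}/\rho_p)$. Evaluating $F_{p_j}$ at the midpoint of $V_j$ and a maximizer for $p$ gives

$$d\int p_j\log\cosh\frac{y_j}{2d}\ \le\ \frac12\int p_j\,y_j\ \le\ \frac d2\log(1+a)+o(1).$$

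By Jensen's inequality, $\int p_j|y_j|\le2d\sqrt a+o(1)$.

The triangle inequality and (D1) now give

$$\liminf_j\ \inf_{c>0}\int p_j\Bigl|\log\frac{\rho_{p_j}}{c\,p_j}\Bigr|\ \ge\ \inf_t\mathbb E\bigl[X\,|\log X-t|\bigr]-\int p\,\Bigl|\log\frac{\rho_p}p\Bigr|-2d\sqrt a .$$

The integral against $p$ is finite and does not depend on $m$. Under the law weighted by $X$, the variable $\log X$ is a sum of $m$ independent, identically distributed, bounded, nonconstant terms. By the central limit theorem, the first term on the right tends to infinity with $m$.

Choose $a$ small, then $m$ large, then $j$ large, and set $p'=p_j$. ∎
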